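# Learning Probabilistic Automata from a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student watches one run of an unknown probabilistic automaton with $n$ hidden states. An adversary chooses the inputs, the machine is never reset, and the student must predict each output. For every fixed $\gamma>0$ we give a polynomial-time student whose expected logarithmic loss in $T$ rounds is at most $1+\gamma$ times that of the optimal predictor, which knows the automaton, plus $\varepsilon T$. The student inserts only polynomially many input symbols of its own, however large $T$ is. Nothing is assumed about connectivity, mixing, observability or conditioning, and the theorem holds for every input-output process of rank $n$. Under standard hardness assumptions, the inserted symbols cannot be dispensed with, and the degree $O(1/\gamma)$ of the polynomial is optimal. If the state is disclosed at polynomially many random moments, then no inserted symbols are needed and we may take $\gamma=0$.

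**Keywords.** Learning via oracles, probabilistic automaton, learning without reset, partially observable Markov decision process.

## 1. Introduction

This paper concerns a teacher-student model in which there is only one copy of the target machine, and it cannot be restarted. The teacher operates the machine by feeding it input symbols. Before each output appears, the student announces a probability distribution for it, and pays $\log(1/p)$ if the actual output was given probability $p$. On rare occasions the student may take the controls and perform an experiment. The machine then continues from wherever the experiment left it.

Deterministic machines illustrate the problem. Angluin (1987) learns them from membership queries and counterexamples, but each query starts the machine afresh. Rivest and Schapire (1993) removed the reset by means of homing sequences, whose outputs tell the student where the machine is. When transitions are random, homing sequences need not exist. Even an observer who knows the machine can only maintain a distribution over its states, and that distribution may never repeat.

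Tzeng (1992) asked which natural oracles make probabilistic automata (PAs) learnable in polynomial time. He showed that an oracle returning the exact state distribution after any chosen string is enough. He also showed that finding an automaton consistent with examples $\langle\text{string},\text{state}\rangle$ is NP-complete. He contrasted his model with that of Rudich (1985), in which a Markov chain is inferred in the limit from one output sequence. We ask what a polynomial-time student can achieve on general PAs when, like Rudich's student, it has one run and is told no probabilities.

Our main result uses the EXP oracle, which feeds a string to the running machine and reports the outputs. Let $L$ be the student's loss in $T$ rounds, and let $L^*$ be the loss of the predictor that knows the machine and conditions on the entire past. For every fixed $\gamma>0$ we achieve

$$\mathbf E L\le(1+\gamma)\,\mathbf E L^*+\varepsilon T .$$

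The total length of the experiments, and the least $T$ for which the bound holds, are polynomial in the number of states, the alphabet sizes and $1/\varepsilon$. The time per round is polynomial in these quantities and $\log T$. Thus prediction in an arbitrary unknown partially observable Markov decision process (POMDP) has a polynomial-time approximation scheme.

The bound is sharpest when the outputs have small entropy. Such machines can be far from deterministic. For example, a PA of size polynomial in $m$ can compare two $m$-bit strings almost without error by using a random fingerprint, while a deterministic automaton needs $2^m$ states.

Our second result uses the ST oracle, which discloses the current state at random moments. It thereby supplies examples of Tzeng's form $\langle\text{string},\text{state}\rangle$. With polynomially many such examples, a student that never touches the input achieves $\mathbf EL\le \mathbf EL^*+\varepsilon T$.

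To our knowledge, all earlier polynomial-time algorithms restrict the machine or use stronger access to it.

- Without a reset, Dean et al. (1995) and Ron and Rubinfeld (1997) allow noisy outputs but require deterministic transitions. They also need a given distinguishing sequence or a small cover time, respectively.
- Even-Dar, Kakade and Mansour (2005) treat connected POMDPs without a reset, but not in polynomial time. Spectral methods need rank or mixing conditions (Hsu et al., 2012; Azizzadenesheli et al., 2016; Shaw et al., 2026).
- Bergadano and Varricchio (1996) need exact probabilities. Kakade et al. (2023), Liu and Moitra (2025), and Golowich, Liu and Shetty (2025) need an oracle that places the process at any chosen history.
- For machines without inputs, Sharan et al. (2018) obtain excess loss $\varepsilon$ per round from windows of length $O(\varepsilon^{-1}\log n)$, at a cost exponential in that length.

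We borrow several ideas. Evaluating a string by one linear program over all its positions, and enlarging a table until a potential argument stops the process, come from Golowich, Liu and Shetty (2025). Our potential is the determinant of Awerbuch and Kleinberg (2008). Using a time average in place of the initial state is the suffix-history idea of Wolfe, James and Singh (2005). Cutting a sequence into blocks of similar probability goes back to Tunstall (1967), and paying about $\log n$ bits per block for an unknown state goes back to Ziv and Lempel (1978). The new step is to show that the running time average can replace a reset although it need not converge, is steered by an adversary, and is disturbed by the experiments that measure it.

## 2. Learning probabilistic automata by experiments

### 2.1. Definitions

Let $\Sigma$ and $\Omega$ be finite input and output alphabets, and let $\Gamma=\Sigma\times\Omega$. The empty string is $\lambda$. We write $\log$ for the logarithm to base 2, and assume $0<\varepsilon\le1$.

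**Definition 2.1** *A* probabilistic automaton (PA) *is a tuple $(Q,\Sigma,\Omega,M,\rho)$. Here $Q$ is a set of $n$ states, $\rho$ is an initial distribution, and each $M(a,o)$ is a nonnegative $n\times n$ matrix, with $\sum_oM(a,o)$ stochastic for every $a\in\Sigma$. In state $q$, on input $a$, the PA outputs $o$ and moves to $q'$ with probability $M(a,o)[q,q']$.*

This is a POMDP without rewards. Hidden Markov models, and Tzeng's Markov chains, have $|\Sigma|=1$. A probabilistic acceptor in Tzeng's sense becomes a PA if it outputs 0 on ordinary symbols and, on a new symbol $\#$, stays in its state and reports whether that state is final.

**Definition 2.2** *A* system *assigns a distribution $\pi(\cdot\mid h,a)$ on $\Omega$ to every history $h\in\Gamma^*$ and input $a$. For $z=(a_1,o_1)\cdots(a_l,o_l)$, let*

$$u_h(z)=\prod_{j=1}^{l}\pi\bigl(o_j\mid h(a_1,o_1)\cdots(a_{j-1},o_{j-1}),\,a_j\bigr).$$

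*The history $h$ is* possible *if $u_\lambda(h)>0$. The* rank *of the system is the dimension of the space $V$ spanned by the functions $u_h$ with $h$ possible.*

Extend $M$ to strings by matrix multiplication. A PA defines a system with $u_h(z)=\rho M(hz)\mathbf 1/\rho M(h)\mathbf 1$ for possible $h$. Each such $u_h$ is a combination of the $n$ coordinates of $M(z)\mathbf 1$, so the rank is at most $n$. Systems of finite rank are the linear predictive state representations of Littman, Sutton and Singh (2001).

**Definition 2.3** *A* run *consists of $T$ rounds. Round $t$ proceeds as follows.*

1. *The student may call the* EXP *oracle on an input string. The string is fed to the system, and the student sees the outputs.*
2. *The teacher names an input $a_t$.*
3. *The student announces a distribution $p_t$ on $\Omega$.*
4. *The system outputs $o_t$, drawn from $\pi_t=\pi(\cdot\mid h,a_t)$, where $h$ is the entire history, experiments included.*

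*The teacher may know the system, use randomness, and react to all earlier inputs, outputs and announcements. The losses are $L=-\sum_t\log p_t(o_t)$ and $L^*=-\sum_t\log\pi_t(o_t)$.*

With $D$ denoting relative entropy, $\mathbf E(L-L^*)=\mathbf E\sum_tD(\pi_t\|p_t)\ge0$. So $\mathbf EL^*$ is the least expected loss that any predictor can have on the run.

**Definition 2.4** *A class of systems is* polynomially learnable from a single run with ratio $c$ *if there are an algorithm and a polynomial $P=P(n,|\Sigma|,|\Omega|,1/\varepsilon)$ with the following property. Given $n$, $\varepsilon$ and $T\ge P$, for every target in the class of size at most $n$ and every teacher, the algorithm feeds at most $P$ symbols to* EXP, *uses time polynomial in $P$ and $\log T$ per round, and achieves $\mathbf EL\le c\,\mathbf EL^*+\varepsilon T$.*

Size means the number of states for PAs and the rank for systems.

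### 2.2. Limits on learnability

We first record two obstacles, both adapted from known constructions. They determine the form of the main theorem.

**Theorem 2.5** ***(Kearns & Valiant, 1994)*** *If deterministic finite automata can be predicted in polynomial time from random labelled strings of a given length, under every distribution, then RSA can be inverted in probabilistic polynomial time.*

**Corollary 2.6** *If RSA cannot be so inverted, then without the* EXP *oracle PAs are not polynomially learnable from a single run with any ratio.*

**Proof:** Add to a deterministic automaton a symbol $\#$ on which it reports acceptance and returns to its initial state. The teacher feeds independent examples of length $m$, each followed by $\#$. Then $L^*=0$. Guess the label that the student finds more probable. A wrong guess costs the student at least one bit, so the guess on a uniformly chosen example is wrong with probability at most $\varepsilon(m+1)$. The run up to that guess can be simulated from the earlier labelled examples, and Theorem 2.5 applies. □

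A *sparse noisy parity sample* for a secret $s\in\{0,1\}^m$ consists of uniform indices $i_1,\dots,i_k$ and the bit $s[i_1]\oplus\cdots\oplus s[i_k]$, flipped with probability $1/10$. We use the following form of the *sparse parity assumption* (cf. Alekhnovich, 2003). There is $c_0>0$ such that, for every sufficiently large fixed $k$, every polynomial-time algorithm has advantage $o(1/\log m)$ in distinguishing $m^{c_0k}$ samples for a uniform secret from samples whose last bits are uniform. The next construction follows Sharan et al. (2018).

**Theorem 2.7** *Under the sparse parity assumption, if PAs are polynomially learnable from a single run with ratio $1+\gamma$, then $P$ has degree $\Omega(1/\gamma)$ as $\gamma\to0$. In particular, ratio 1 is impossible.*

**Proof:** Let $k=\lfloor 1/(8\gamma)\rfloor-1$ and $\varepsilon=1/(8k+8)$, so that $\gamma\le\varepsilon$. Let $m=2^b$, and identify $\Omega$ both with $\{0,1\}^b$ and with the set of indices. Take $b$ independent secrets. The target has one input symbol. It repeatedly outputs $k$ uniform indices and then a check symbol consisting of the $b$ noisy parities. It stores its position and the partial parities, so it has $(k+1)m$ states.

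Put $T=4(k+1)(P+1)$. Experiments consume at most $P$ check symbols, so at least $3(P+1)=6\varepsilon T$ rounds output one. A check symbol has conditional entropy less than $b/2$. Hence $\mathbf EL^*\le(1-3\varepsilon)bT$, and so $\mathbf EL\le(1-\varepsilon)bT$. By Markov's inequality, $L\le(1-\varepsilon/2)bT$ with probability at least $\varepsilon/2$.

If all outputs are uniform instead, then $\mathbf E\,2^{bT-L}=1$, and the same event has probability at most $2^{-\varepsilon bT/2}$. A hybrid argument over the $b$ secrets gives advantage $\Omega(1/\log m)$ against a single secret, using $O(P)$ samples. Thus $P$ has degree at least $c_0k$. □

### 2.3. Learning probabilistic automata using the EXP oracle

**Theorem 2.8** *For every $0<\gamma\le1$, systems of finite rank, and in particular all PAs, are polynomially learnable from a single run with ratio $1+\gamma$. One may take*

$$P=\left(\frac{2n|\Sigma||\Omega|}{\gamma\varepsilon}\right)^{O(1/\gamma)} .$$

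For acceptors, this gives nearly optimal predictions on long strings.

**Corollary 2.9** *Fix $0<\delta\le1$. A teacher feeds $C$ strings of length $m$, one after another, to an $n$-state probabilistic acceptor that is never reset. After each string it is revealed whether the state is final. Let $\alpha_i$ be the probability of this event for the $i$th string, given all inputs and observations before it is revealed. There is a student, with experiments of total length polynomial in $n,m,|\Sigma|$ and polynomial time per round, whose predictions $\hat\alpha_i$ satisfy*

$$\mathbf E\,\frac1C\sum_i(\hat\alpha_i-\alpha_i)^2\le\delta$$

*whenever $C$ exceeds a polynomial in $n,m,|\Sigma|$.*

**Proof:** Follow each string by $\#$. Then $T=C(m+1)$ and $\mathbf EL^*\le C$. With $\gamma=\delta/2$ and $\varepsilon=\delta/(2m+2)$, Theorem 2.8 gives $\mathbf E\sum_tD(\pi_t\|p_t)\le\delta C$. Apply Pinsker's inequality. □

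Sections 2.3.1 to 2.3.4 prove Theorem 2.8.

#### 2.3.1. Overview

Let $u_t$ denote $u_h$ for the history $h$ at the start of round $t$, before any experiment in that round. The student gets only one chance to sample $u_t$. However, experiments made at random times measure a scaled sum $F_t$ of the earlier functions $u_s$, whatever those functions are. Three facts make $F_t$ useful.

First, in most rounds $u_t\le\Lambda F_t$ pointwise, up to a tiny error, for a polynomial $\Lambda$. Predicting a block of outputs with $F_t$ in place of $u_t$ therefore wastes only about $\log\Lambda$ bits.

Second, $F_t$ lies in the low-dimensional space $V$. A polynomial-size table of its values determines it, to small additive error, on most of the strings that occur in the run.

Third, additive error is harmless until the probability of the block falls to about $\Lambda^{-1-1/\gamma}$. By then the optimal predictor has itself lost about $\gamma^{-1}\log\Lambda$ bits, so the student can afford to start a new block.

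The first two facts rest on one lemma. Fix $0<\tau<1$. In a real normed space of dimension $d$, say that $f$ is *covered* by a finite family $(f_i)$ if $\|f-\sum_ic_if_i\|\le\tau$ for some coefficients with $|c_i|\le2$, at most $d$ of which are nonzero. Enlarging the family preserves this property.

**Lemma 2.10** *If $f_1,\dots,f_k$ lie in the unit ball and none is covered by its predecessors, then $k\le d\log(2d/\tau)$.*

**Proof:** Choose $e_1,\dots,e_d$ in the unit ball with the largest absolute determinant, and scale the determinant so that this value is 1. Let $\Delta_j$ be the largest absolute determinant of $d$ vectors taken from $f_1,\dots,f_j$ and the vectors $\tau e_i/(2d)$. Then $\Delta_0=(\tau/2d)^d$ and $\Delta_k\le1$.

Expand $f_j$ in a basis attaining $\Delta_{j-1}$. If all coefficients were at most 2 in absolute value, the vectors $\tau e_i/(2d)$ would contribute norm at most $\tau$, and $f_j$ would be covered. So some coefficient exceeds 2 in absolute value. Replacing that basis vector by $f_j$ shows that $\Delta_j>2\Delta_{j-1}$. □

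Give $V$ the supremum norm. For $y\in\Gamma^*$, define $(A_yf)(z)=f(yz)$. We have $A_yu_h=u_h(y)\,u_{hy}$, and for possible $h$ the history $hy$ is possible unless $u_h(y)=0$. So $A_y$ maps $V$ into $V$, with operator norm at most 1. We say that a *string* $y$ is covered by a set of strings $W$ if $A_y$ is covered by $(A_v)_{v\in W}$ in the space of operators on $V$. That space has dimension at most $n^2$. Covering is used only in the analysis; the student never tests it.

#### 2.3.2. The algorithm

Let $g=\lceil1/\gamma\rceil$ and $X=\max\{2^{10},n,|\Gamma|,\lceil1/\varepsilon\rceil,g\}$. We make no attempt to optimize exponents. Put

$$B=2X^2,\qquad \Lambda=2X^9,\qquad \beta=(2\Lambda)^{-(g+1)},\qquad \theta=\beta/X^4,$$

$$\tau=\theta/X^7,\qquad R=X^{39}/\tau^2,\qquad P=X^{57}R .$$

Since $g\le X$ and $X\ge2^{10}$,

$$\log(2X^2/\tau)=1+13\log X+(g+1)(2+9\log X)\le X^2. \tag{1}$$

The student predicts uniformly in the last $T\bmod X^{19}$ rounds, at a cost of at most $X^{20}$ bits. From now on $T$ denotes the number of other rounds. Thus $X^{19}$ divides $T$, and $T\ge X^{56}R$. These rounds are split into $X^{10}$ *phases* of $N=T/X^{10}$ rounds each.

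The student keeps a set $W\subseteq\Gamma^*$ containing $\lambda$, and a table $H$ of numbers indexed by

$$Z=\{v\sigma v' : v,v'\in W,\ \sigma\in\Gamma\cup\{\lambda\}\}.$$

To evaluate a nonempty string $x=\sigma_1\cdots\sigma_l$, it solves the following linear program for vectors $c_0,\dots,c_l\in\mathbb R^W$. The vector $c_0$ is the indicator of $\lambda$, every $c_j$ satisfies $\|c_j\|_1\le B$, and

$$\Bigl|\sum_{v\in W}c_{j-1}(v)H(v\sigma_jv')-\sum_{v\in W}c_j(v)H(vv')\Bigr|\le4B\tau\qquad(1\le j\le l,\ v'\in W). \tag{2}$$

The *value* of a solution is $\sum_vc_l(v)H(v)$. To define $G(x)$, take the value found by a fixed deterministic solver (or 0 if there is no solution), round it to the nearest point of $[0,1]$, and add $2\theta$. Set $G(\lambda)=1$.

For a string $z$, let $S(z)$ be the set of all $y\sigma$ in which $y$ is a contiguous, possibly empty, substring of $z$ and $\sigma\in\Gamma$. The algorithm is given in Table 1.

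*Table 1.* Learning from a single run with the EXP oracle.

```
1.  W ← {λ};
2.  for each phase do
3.    form Z from W; count(e) ← 0 for all e in Z;
      secretly choose a uniformly random round I of the phase;
4.    for each round of the phase do
5.      if no block is open then open one:
          z ← λ;  H(e) ← count(e)/R for all e in Z;
6.      if fewer than X^39·R experiments were made in this phase then
          with probability |Z|·R/N make an experiment:
            choose e uniformly from Z and call EXP on its inputs;
            if the outputs are those of e then increase count(e) by 1;
7.      receive a; announce p(o) proportional to G(z(a,o));
8.      observe o;  z ← z(a,o);
9.      if G(z) < β or |z| = X^2 or the phase is over
          then close the block, whose string is z;
10.   if a block was opened in round I, with string z,
        then W ← W ∪ S(z).
```

Line 10 adds at most $X^5$ strings. Hence $|W|\le X^{15}$ and $|Z|\le X^{32}$ in every phase, and the probability in line 6 is at most 1.

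#### 2.3.3. Correctness

We first show that errors in the table add up along a string, rather than multiply.

**Lemma 2.11** *Let $F\in V$ satisfy $\|F\|\le1$, and suppose $|H(e)-F(e)|\le\tau$ for all $e\in Z$. Let $1\le|x|\le X^2$, and suppose every prefix and suffix of $x$ is covered by $W$. Then the linear program for $x$ is feasible, and every solution has value within $\theta$ of $F(x)$.*

**Proof:** If $y$ is covered by $W$, its coefficient vector $d_y$ has $\|d_y\|_1\le B$. Applying the operators to $A_{x'}F$ and evaluating at $x''$ gives

$$\Bigl|F(x'yx'')-\sum_vd_y(v)F(x'vx'')\Bigr|\le\tau\qquad\text{for all }x',x''\in\Gamma^*. \tag{3}$$

We take $d_\lambda$ to be the indicator of $\lambda$.

For feasibility, let $c_j=d_{\sigma_1\cdots\sigma_j}$. By (3), each of the two sums in (2) is within $(B+1)\tau$ of $F(\sigma_1\cdots\sigma_jv')$. So (2) holds.

Now take any solution, and define

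$$\phi_j(y)=\sum_vc_{j-1}(v)F(v\sigma_jy)-\sum_vc_j(v)F(vy).$$

By (2) and the accuracy of $H$, we have $|\phi_j(v')|\le6B\tau$ for $v'\in W$. Let $y_j=\sigma_{j+1}\cdots\sigma_l$. By (3), $\phi_j(y_j)$ is within $2B\tau$ of $\sum_{v'}d_{y_j}(v')\phi_j(v')$. Therefore $|\phi_j(y_j)|\le8B^2\tau$. These terms telescope:

$$\sum_{j=1}^l\phi_j(y_j)=F(x)-\sum_vc_l(v)F(v).$$

So the value differs from $F(x)$ by at most $8lB^2\tau+B\tau\le36X^6\tau\le\theta$. □

For a round $t$, define

$$F_t=\frac1N\sum_su_s,$$

where $s$ ranges over the earlier rounds of the same phase. Then $F_t\in V$ and $0\le F_t\le1$. Also $\sum_oF_t(y(a,o))=F_t(y)$ for all $y$ and $a$.

A block opened in round $t$, with string $z$, is *good* if the following four conditions hold.

(a) No experiment is made in its rounds, and it is not the last block of its phase.

(b) Its table satisfies $|H(e)-F_t(e)|\le\tau$ for all $e\in Z$.

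(c) Every string in $S(z)$ is covered by the set $W$ of its phase.

(d) $u_t(y)\le\Lambda F_t(y)+\tau$ for all $y\in\Gamma^*$.

**Lemma 2.12** *Let $\ell$ and $\ell^*$ be the contributions of a good block to $L$ and $L^*$. Then $\ell\le\ell^*+\log(2\Lambda)$. If the block has fewer than $X^2$ rounds, then also $\ell\le(1+\gamma)\ell^*$.*

**Proof:** Let $z=(a_1,o_1)\cdots(a_l,o_l)$, and let $z_j$ be its prefix of length $j$. Consider $x=z_{j-1}(a_j,o)$ for any $j\le l$ and $o\in\Omega$. All nonempty prefixes and suffixes of $x$ belong to $S(z)$. By (b), (c) and Lemma 2.11,

$$F_t(x)+\theta\le G(x)\le F_t(x)+3\theta .$$

We have $G(z_{j-1})\ge F_t(z_{j-1})$. We also have $G(z_{j-1})\ge\beta$, since the block was not closed earlier. Both statements hold for $j=1$ because $G(\lambda)=1$. The normalizing sum in line 7 therefore satisfies

$$\sum_oG(z_{j-1}(a_j,o))\le F_t(z_{j-1})+3X\theta\le(1+3X^{-3})\,G(z_{j-1}).$$

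Multiplying the probabilities that the student gives to $o_1,\dots,o_l$, we obtain

$$2^{-\ell}\ge(1+3X^{-3})^{-X^2}\prod_{j=1}^l\frac{G(z_j)}{G(z_{j-1})}\ge\frac{G(z)}2 .$$

By (a), $2^{-\ell^*}=u_t(z)$. By (d), $u_t(z)\le\Lambda F_t(z)+\tau\le\Lambda G(z)$. This proves the first claim.

If $l<X^2$, the block was closed because $G(z)<\beta$. Then $\ell^*\ge\log(1/(\Lambda\beta))\ge g\log(2\Lambda)$, and the second claim follows from the first. □

**Lemma 2.13** *For each of (a)–(d), the expected number of blocks violating it is at most $T/X^6$.*

**Proof:** (a) An experiment affects only one block. So there are at most $X^{10}(X^{39}R+1)\le T/X^6$ violations.

(b) Fix a phase, condition on everything before it, and fix $e\in Z$. Let $\xi_s$ indicate that count$(e)$ increases in round $s$. Let $\chi_s$ indicate that the limit in line 6 has not been reached before round $s$. The function $u_s$ is determined before the student tosses the coins of line 6. Hence

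$$\mathbf E[\xi_s\mid\text{the past}]=\chi_s\,\frac RN\,u_s(e).$$

The partial sums of $\xi_s/R-\chi_su_s(e)/N$ thus form a martingale, and each of its $N$ increments has conditional variance at most $1/(RN)$. By Kolmogorov's maximal inequality, it leaves $[-\tau,\tau]$ with probability at most $1/(R\tau^2)=X^{-39}$. The probability that this happens for some $e\in Z$ is at most $X^{-7}$.

The expected number of experiments in the phase is at most $X^{32}R$, so the limit is reached with probability at most $X^{-7}$. Outside these two events, (b) holds for every block of the phase. A phase has at most $N$ blocks, so the expected total is at most $2T/X^7$.

(c) Call a phase *productive* if a block violating (c) is opened in its round $I$. For each productive phase, choose an uncovered string from the set $S(z)$ of that block. Line 10 adds this string to $W$. So none of the chosen strings is covered by those chosen before it. By Lemma 2.10 and (1), there are at most $X^4$ productive phases.

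The choice of $I$ has no effect until its phase is over. Hence the probability that a phase is productive equals $1/N$ times the expected number of its blocks violating (c). Summing over phases bounds the expected number of violations by $NX^4=T/X^6$.

(d) Fix any outcome of a phase. Place its functions $u_t$, in order, into bins numbered $1,2,\dots$, putting each into the first bin whose current contents do not cover it. An empty bin never covers $u_t$, since $u_t(\lambda)=1$. By Lemma 2.10 and (1), every bin receives at most $X^3$ functions. Let $r=N/X^9$. At most $rX^3=N/X^6$ functions enter the first $r$ bins.

Any other $u_t$ is covered by each of these $r$ bins at the time it arrives. All the functions are nonnegative and all coefficients are at most 2. So for each $i\le r$,

$$u_t(y)\le2\sum_{s<t,\ s\text{ in bin }i}u_s(y)+\tau\qquad\text{for all }y .$$

The bins are disjoint. Averaging over $i$ gives $u_t(y)\le(2N/r)F_t(y)+\tau$, which is (d). □

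We now add up the losses. Always $2\theta\le G\le2$, so every announced probability is at least $\theta/X$. By (1), a round costs at most $X^2$ bits, and a block costs at most $X^4$. By Lemma 2.13, the blocks that are not good cost at most $4T/X^2$ in expectation.

At most $T/X^2$ blocks have $X^2$ rounds. By Lemma 2.12, and because every round contributes a nonnegative amount to $L^*$, the good blocks together cost at most $(1+\gamma)L^*+T\log(2\Lambda)/X^2$. The rounds set aside at the end cost at most $X^{20}\le T/X^2$. Therefore

$$\mathbf EL\le(1+\gamma)\,\mathbf EL^*+\frac{\log(4X^9)+5}{X^2}\,T\le(1+\gamma)\,\mathbf EL^*+\varepsilon T .$$

#### 2.3.4. Complexity

There are at most $X^{49}R$ experiments, each of length at most $2X^2+3$. Their total length is less than

$$P=X^{118}(4X^9)^{2g+2}=X^{O(1/\gamma)} .$$

In each round the student solves $|\Omega|$ linear programs. Each has $X^{O(1)}$ variables and constraints, with rational data of $O(\log P)$ bits. Besides counters and tables, the student stores only $W$, the current block, and the block opened in round $I$. The time per round is thus polynomial in $P$ and $\log T$. This completes the proof of Theorem 2.8. □

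#### 2.3.5. Remark

The student predicts the machine but does not produce a state diagram for it. Also, $L$ and $L^*$ are measured on the same run, experiments included. Some such convention is necessary without a connectivity assumption, because a single input symbol may change the behavior of the machine forever.

## 3. Learning from state information

We now withdraw the EXP oracle. The target is a PA with a known state set $Q$. After each round, independently with a fixed probability, the ST oracle discloses the current state. In this section the optimal prediction $\pi_t$ is conditioned on earlier disclosures too, and the teacher may also see them.

If consecutive states were disclosed, the student could simply count transitions, as in the hindsight model of Lee et al. (2023). Here the expected number of disclosures does not grow with $T$. In a long run they are therefore far apart, and typically no transition is ever observed. Angluin and Chen (2015) learn random deterministic automata from state-labelled uniform strings. We allow arbitrary machines and inputs, but use the fact that the labels fall at random positions.

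**Theorem 3.1** *There are $R'$ and $T_0$, bounded by polynomials in $n,|\Sigma|,|\Omega|,1/\varepsilon$, with the following property. If $T\ge T_0$ and* ST *discloses each state with probability $R'/T$, then a student that makes no experiments achieves $\mathbf EL\le\mathbf EL^*+\varepsilon T$ for every $n$-state PA and every teacher. It uses polynomially many arithmetic operations per round.*

The student trains a chain of filters, each on the output of the previous one, in the manner of Langford et al. (2009) and Ross and Bagnell (2010). Each filter uses online gradient descent (Zinkevich, 2003) with randomly sampled labels (cf. Cesa-Bianchi et al., 2005).

**Proof:** In this proof, relative entropy uses natural logarithms. Put

$$\delta=\varepsilon/9,\quad \kappa=\frac{\delta}{n|\Omega|},\quad \eta=\delta\kappa^2,\quad R'=\Bigl\lceil\frac{n|\Sigma|}{\delta\eta}\Bigr\rceil,\quad k=1+\Bigl\lceil\frac{\ln n}{\delta}\Bigr\rceil,\quad T_0=\frac{(R'+1)\ln(1/\kappa)}{\delta}.$$

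Let $\mathcal K$ be the convex set of arrays $\Theta$ that assign to each $(q,a)$ a distribution on $\Omega\times Q$ with all entries at least $\kappa$. For a distribution $b$ on $Q$, write $b\Theta(a)$ for the resulting mixture on $\Omega\times Q$. We use the same notation for the target array $M$.

*The algorithm.* For $1\le j\le k$, the student has an array $\Theta_{t,j}\in\mathcal K$ in round $t$, and a distribution $b_{t,j}$ on $Q$ after round $t$. The initial arrays are arbitrary. All $b_{0,j}$ and all $b_{t,0}$ are uniform. In round $t$ the student forms

$$J_{t,j}=b_{t-1,j-1}\Theta_{t,j}(a_t),$$

lets $p_{t,j}$ be its marginal on $\Omega$, and announces $p_t=\frac1k\sum_jp_{t,j}$. It then lets $b_{t,j}$ be $J_{t,j}$ conditioned on $o_t$. Let $q_t$ be the new state, and define the convex function

$$f_{t,j}(\Theta)=-\ln\bigl(b_{t-1,j-1}\Theta(a_t)\bigr)(o_t,q_t).$$

If $q_t$ is disclosed, then $\Theta_{t+1,j}$ is the Euclidean projection of $\Theta_{t,j}-\eta\nabla f_{t,j}(\Theta_{t,j})$ onto $\mathcal K$. Otherwise the array is unchanged. Since $\mathcal K$ is a product of simplices, the projection takes polynomially many operations.

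*Each array does nearly as well as $M$.* Let $\Theta^\circ\in\mathcal K$ be obtained by adding $\kappa$ to every entry of $(1-\delta)M$. Then $f_{t,j}(\Theta^\circ)\le f_{t,j}(M)+2\delta$. Gradients on $\mathcal K$ have norm at most $1/\kappa$, and the squared diameter of $\mathcal K$ is at most $2n|\Sigma|$. Let $\iota_t$ indicate disclosure in round $t$. Convexity gives

$$\|\Theta_{t+1,j}-\Theta^\circ\|^2\le\|\Theta_{t,j}-\Theta^\circ\|^2-2\eta\iota_t\bigl(f_{t,j}(\Theta_{t,j})-f_{t,j}(\Theta^\circ)\bigr)+\iota_t\eta^2/\kappa^2 .$$

The variable $\iota_t$ has mean $R'/T$ and is independent of the pair $(f_{t,j},\Theta_{t,j})$. Summing and taking expectations,

$$\mathbf E\sum_t\bigl(f_{t,j}(\Theta_{t,j})-f_{t,j}(M)\bigr)\le\Bigl(\frac{n|\Sigma|}{\eta R'}+\frac{\eta}{2\kappa^2}+2\delta\Bigr)T\le4\delta T. \tag{4}$$

*Errors telescope along the chain.* We may fix the teacher's random choices. Let $\rho_t$ be the true conditional distribution of $q_t$ given everything observed through round $t$, with $\rho_0=\rho$. Let $\rho'_t$ be the same distribution just before the possible disclosure in round $t$. Given the observations before round $t$, the pair $(o_t,q_t)$ has distribution $J_t^*=\rho_{t-1}M(a_t)$. Subtract its entropy from both losses in (4), and apply the data processing inequality. This gives

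$$\mathbf E\sum_tD(J^*_t\|J_{t,j})\le\mathbf E\sum_tD\bigl(\rho_{t-1}M(a_t)\,\big\|\,b_{t-1,j-1}M(a_t)\bigr)+4\delta T\le\Phi_{j-1}+4\delta T,$$

where $\Phi_j=\mathbf E\sum_{t=0}^{T-1}D(\rho_t\|b_{t,j})$. By the chain rule, the left side equals

$$\mathbf E\sum_tD(\pi_t\|p_{t,j})+\mathbf E\sum_tD(\rho'_t\|b_{t,j}).$$

Every entry of $b_{t,j}$ is at least $\kappa$, so each term of $\Phi_j$ is at most $\ln(1/\kappa)$. Also $\rho_t=\rho'_t$ unless $q_t$ is disclosed. Hence the last sum is at least $\Phi_j-(R'+1)\ln(1/\kappa)\ge\Phi_j-\delta T$. We conclude that

$$\mathbf E\sum_tD(\pi_t\|p_{t,j})\le\Phi_{j-1}-\Phi_j+5\delta T .$$

Average over $j$, using $\Phi_0\le T\ln n$, $\Phi_k\ge0$, and the convexity of $D$ in its second argument. We obtain $\mathbf E\sum_tD(\pi_t\|p_t)\le6\delta T$. In bits, $\mathbf E(L-L^*)\le6\delta T/\ln2\le\varepsilon T$. □

The student never constructs an automaton consistent with its examples, so Theorem 3.1 does not conflict with Tzeng's NP-completeness theorem.

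## 4. Conclusion

Efficient prediction of probabilistic automata requires neither exact probabilities nor a reset. Under the RSA assumption, a student that only watches inputs and outputs cannot come within any factor of the optimal loss. Either of two weak oracles removes this obstacle. With the EXP oracle, every ratio $1+\gamma$ is achievable for all systems of finite rank, and under the sparse parity assumption the exponent $O(1/\gamma)$ is the best possible. With the ST oracle, ratio 1 is achievable for all PAs. In both cases the amount of help needed is independent of the length of the run.
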